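# GLOBAL SUPERLINEAR RATES OF THE DINI–NEWTON METHOD FOR STRONGLY CONVEX LC¹ OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the method of Sun, Sampaio and Yuan, which uses the second order Dini upper directional derivative. The objective is strongly convex with Lipschitzian gradient, and the subproblems are solved exactly. The known superlinear convergence of this method is asymptotic and may set in only arbitrarily close to the solution. We prove non-asymptotic superlinear rates, valid from every starting point, in terms of a modulus of semi-smoothness. For a semialgebraic objective, $O(\log\log(1/\epsilon))$ iterations reduce the error by the factor $\epsilon$. The constant depends on the objective only through the dimension, the condition number, and the number and degrees of the defining polynomials. Explicit bounds are given for piecewise smooth and semidefinite problems. We also give lower bounds for all methods that use local information, and a trust region variant.

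*Key words:* Nonsmooth optimization, Dini derivative, Semi-smooth Newton method, Global superlinear rate, Semialgebraic function, Trust region method.

## 1. Introduction

An LC¹ function is a differentiable function whose gradient is locally Lipschitzian. Such functions appear as penalty functions, as augmented Lagrangians of nonlinear and semidefinite programs, and as loss functions in classification. See [12] [16] [17]. We consider the problem

$$\min f(x),\quad x\in R^n,\quad f\in LC^1. \tag{1.1}$$

In [24] Sun, Sampaio and Yuan proposed a Newton-like method for (1.1) based on the second order Dini upper directional derivative $f''_D$. They obtained global convergence under the condition

$$\mu\|d\|^2\le f''_D(x;d)\le L\|d\|^2,\quad \forall x,d\in R^n, \tag{1.2}$$

where $0<\mu\le L$. They obtained Q-superlinear convergence when $\nabla f$ is also weak semi-smooth at the solution $x^*$. Throughout, we assume (1.2) and write $\kappa=L/\mu$.

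The local theory behind this result is due to Kummer [10], Qi and Sun [18] and Qi [17]. In [7] Facchinei showed that the unit step is eventually accepted. In [14] and [9] the theory was developed for graphical derivatives and coderivatives. In [3] Bolte, Daniilidis and Lewis proved that locally Lipschitzian semialgebraic maps, and more generally tame maps, are semi-smooth at each point. Recently Alphonse et al. [1] [2] gave semi-smooth Newton methods with global sublinear and linear rates.

In these works the superlinear statement is asymptotic, and the neighbourhood in which it applies is not controlled by $\kappa$ and the form of $f$. For example, let $f(x)=\frac12x^2+\frac12(x-s)_+^2$ with $s>0$. The Newton step from $2s$ leads to $s/2$. It reduces the error only by the factor 4, however small $s$ is. For semidefinite problems the smallest nonzero eigenvalue at the solution plays the role of $s$.

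We show that no such neighbourhood is needed. Newton steps can be poor at arbitrarily small distances from $x^*$, but for large classes of functions this happens only near boundedly many distance scales. For the algorithm of [24], with exact subproblem solutions and any starting point, we obtain the following results.

1. For every $f$ satisfying (1.2), the number of iterations is bounded by an integral involving a modulus of semi-smoothness (Theorems 4.1 and 4.2). The convergence theorems of [24] under (1.2) follow. For $\kappa=3$, the bound is matched up to constants and an additive initial term by a lower bound for all local methods, randomized ones included (Theorem 4.4).

2. If $f$ is also semialgebraic, then
$$\|x_k-x^*\|\le \kappa\exp(1-\tau^{\,k-N_0})\,\|x_0-x^*\|,\quad \forall k\ge N_0, \tag{1.3}$$
where $N_0\le C\kappa^2\log^2(2\kappa)$. The constants $\tau>1$ and $C$ depend only on $n$, the number and degrees of the polynomials defining $f$, and the line-search parameters. They do not depend on the coefficients or on $x_0$. On any o-minimal family with bounded $\kappa$ we get a uniform rate $(C/k)^k$. This is our main result (Theorem 5.2).

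3. The constants are explicit for piecewise smooth functions and for penalty functions of the semidefinite cone, when the smooth parts have Lipschitzian Hessians (Theorems 5.3 and 5.5). They involve no distance to a kink and no eigenvalue gap.

To our knowledge, superlinear rates that are uniform in this sense have not been available for these classes. We do not claim that the dependence on $\kappa$ is optimal.

Several earlier ideas are related to ours. In [25] Ye, and in [21] Scherrer, bounded the number of policy iterations for a fixed discount factor by showing that linear convergence discards nonoptimal actions one after another. Our proof of finite termination follows this pattern. In [19] Radzik analysed the scalar Newton method by trading progress against changes of slope. Finitely many exceptional radii occur in the non-archimedean stratifications of Halupczok [8]. The passage from summable error quotients to a rate such as $(C/k)^k$ is familiar from smooth quasi-Newton theory [20]. Global linear rates for bundle methods on piecewise smooth functions are studied in [11].

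Section 2 collects the tools we need. Section 3 describes the algorithm and its one-step properties. Section 4 contains the general upper and lower bounds, and Section 5 the uniform rates. Section 6 treats a trust region algorithm with a better dependence on $\kappa$.

## 2. Preliminaries

The second order Dini upper directional derivative is

$$f''_D(x;d)=\limsup_{\lambda\downarrow0}\frac{[\nabla f(x+\lambda d)-\nabla f(x)]^Td}{\lambda}. \tag{2.1}$$

For a locally Lipschitzian map $G$, Clarke's Jacobian $\partial G(x)$ is the convex hull of the limits of $G'(x_i)$, where $x_i\to x$ and $G$ is F-differentiable at $x_i$. We write $\partial^2f=\partial(\nabla f)$. This map is upper semi-continuous, and its values are nonempty compact convex sets of symmetric matrices. From [4, Section 2.6] we use the mean value theorem

$$G(y)-G(x)\in \mathrm{co}\,\partial G([x,y])(y-x) \tag{2.2}$$

and the chain rule $\partial(F\circ G)(x)v\subset \mathrm{co}\{\partial F(G(x))\partial G(x)v\}$. By (2.2) and upper semi-continuity, a directional derivative of $\nabla f$ at $x$ in the direction $d$ belongs to $\partial^2f(x)d$ whenever it exists.

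Applying (1.2) at the points where $\nabla f$ is differentiable, we see that $\mu I\preceq V\preceq LI$ for all $V\in\partial^2f(x)$. Thus $f$ is strongly convex and has a unique minimizer $x^*$. With $f^*=f(x^*)$,

$$\frac\mu2\|x-x^*\|^2\le f(x)-f^*\le\frac L2\|x-x^*\|^2,\qquad \|\nabla f(x)\|^2\ge2\mu(f(x)-f^*). \tag{2.3}$$

**Definition 2.1.** *The modulus of semi-smoothness of $\nabla f$ at $x^*$ is*

$$\eta(r)=\frac1{Lr}\sup\{\|\nabla f(x)-V(x-x^*)\|:\ \|x-x^*\|\le r,\ V\in\partial^2f(x)\},\quad r>0.$$

The function $r\eta(r)$ is nondecreasing, and (2.2) gives $\eta\le1$.

Weak semi-smoothness enters [24] through its Lemma 2.4, and we understand it in that sense. Namely, there is a positively homogeneous map $P$ such that

$$Vz-P(z)=o(\|z\|),\quad V\in\partial^2f(x^*+z),\ z\to0. \tag{2.4}$$

Semi-smooth gradients have this property [18].

**Lemma 2.2.** *If (2.4) holds, then $\eta(r)\to0$ as $r\downarrow0$. Whether or not (2.4) holds, for $z=x-x^*$ and $r=\|z\|>0$ we have*

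$$|\nabla f(x)^Tz-2(f(x)-f^*)|\le L\eta(r)r^2. \tag{2.5}$$

*Proof.* For almost all $t\in[0,1]$ the derivative of $t\mapsto\nabla f(x^*+tz)$ equals $V_tz$ for some $V_t\in\partial^2f(x^*+tz)$. Under (2.4), $V_tz=P(z)+o(\|z\|)$ uniformly in $t$. Integration gives $\nabla f(x^*+z)=P(z)+o(\|z\|)$, and the first assertion follows.

Let $\varphi(t)=f(x^*+tz)-f^*$. Almost everywhere,

$$(t\varphi'-2\varphi)'=t\varphi''-\varphi'=z^T[V_t(tz)-\nabla f(x^*+tz)].$$

The right side is at most $L\eta(r)r^2$ in absolute value. Integration over $[0,1]$ gives (2.5). □

In Section 5 the word *definable* refers to a fixed o-minimal expansion of the real field. The basic example is the class of semialgebraic sets. A family $\{f_a\}$ is definable if $(a,x)\mapsto f_a(x)$ is definable. Sets described by first order formulas in definable data are definable. We need the following facts; see [5] [6] for the first two and [13] for the third.

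(O1) A definable family of nonempty sets has a definable selection.

(O2) For a definable family of maps from subsets of $R$ to $R^l$ there is a number $m$ with this property: the domain of each member splits into at most $m$ points and at most $m$ open intervals, on each of which all coordinates are $C^1$ and monotone.

(O3) Either the structure defines the exponential function, or it is polynomially bounded. In the second case, a definable function which tends to zero as $t\to\infty$ is $O(t^{-\alpha})$ for some $\alpha>0$.

The semialgebraic and the globally subanalytic structures are polynomially bounded.

## 3. The Algorithm and Its Basic Properties

Write $g_k=\nabla f(x_k)$. The direction-finding subproblem of [24] is

$$\min_{d\in R^n}\Phi_k(d)\equiv g_k^Td+\frac12f''_D(x_k;d). \tag{3.1}$$

Although $\Phi_k$ need not be quadratic, its minimizers are generalized Newton directions.

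**Lemma 3.1.** *The function $\Phi_k$ is continuous and (3.1) has a solution. For every solution $d_k$ there is $V_k\in\partial^2f(x_k)$ such that*

$$g_k+V_kd_k=0,\qquad f''_D(x_k;d_k)=-g_k^Td_k=d_k^TV_kd_k. \tag{3.2}$$

*Proof.* Let $q_\lambda(d)$ be the quotient in (2.1) at $x_k$. By (2.2),

$$q_\lambda(d+v)-q_\lambda(d)=d^TV'v+v^TV''(d+v),$$

where $V'$ and $V''$ are symmetric and their distances to $\partial^2f(x_k)$ tend to zero with $\lambda$. Hence

$$f''_D(x_k;d+v)-f''_D(x_k;d)\le2\max_{V\in\partial^2f(x_k)}v^TVd+L\|v\|^2. \tag{3.3}$$

Exchanging $d$ and $d+v$ shows that $\Phi_k$ is continuous. It is coercive by (1.2), so a solution $d_k$ exists.

Replace $v$ by $tv$ in (3.3) and let $t\downarrow0$. We get $\max_Vv^T(g_k+Vd_k)\ge0$ for all $v$. Therefore the compact convex set $g_k+\partial^2f(x_k)d_k$ contains zero. Finally, $t=1$ minimizes $tg_k^Td_k+\frac12t^2f''_D(x_k;d_k)$ over $t>0$, which gives the remaining equalities. □

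**Algorithm 3.2.** (Dini–Newton Algorithm [24, Algorithm 3.3])

Step 0. Choose $x_0\in R^n$ and $\rho,\sigma\in(0,1)$. Put $k=0$.

Step 1. Stop if $g_k=0$. Otherwise compute a solution $d_k$ of (3.1).

Step 2. Let $\lambda_k$ be the largest $\lambda\in\{1,\rho,\rho^2,\dots\}$ with

$$f(x_k+\lambda d_k)-f(x_k)\le-\frac12\sigma\lambda f''_D(x_k;d_k). \tag{3.4}$$

Step 3. Put $x_{k+1}=x_k+\lambda_kd_k$, increase $k$ by one and return to Step 1.

We assume $x_0\ne x^*$. If the algorithm stops, we continue the sequence by $x^*$ and read $0/0$ as 0. The following notation is used from now on:

$$r_k=\|x_k-x^*\|,\quad \bar r=\sqrt\kappa\,r_0,\quad K=\frac{4\kappa^2}{1-\sigma},\quad \theta=\frac{\sigma\rho}{\kappa^2},\quad p=\Big\lfloor\frac{2+\log\kappa}{\theta}\Big\rfloor+1. \tag{3.5}$$

The first proposition limits the time spent at any one scale.

**Proposition 3.3.** *We have $\lambda_k\ge\rho/\kappa$ and*

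$$f(x_{k+1})-f^*\le(1-\theta)(f(x_k)-f^*). \tag{3.6}$$

*Consequently $r_l\le\sqrt\kappa\,r_k$ for $l\ge k$, and for each $s>0$ at most $p$ indices $k$ satisfy $s\le r_k\le es$.*

*Proof.* Put $q=f''_D(x_k;d_k)\ge\mu\|d_k\|^2$. By (3.2),

$$f(x_k+\lambda d_k)-f(x_k)\le-\lambda q+\tfrac12\kappa\lambda^2q.$$

So (3.4) holds for $\lambda\le1/\kappa$, and $\lambda_k\ge\rho/\kappa$. Also $q=g_k^TV_k^{-1}g_k\ge2(f(x_k)-f^*)/\kappa$ by (2.3). This proves (3.6).

Now (2.3) yields $r_{k+j}\le\sqrt\kappa\,e^{-\theta j/2}r_k$. If $r_k>0$, the right side is less than $r_k/e$ for $j\ge p$. □

The second proposition shows that the unit step is taken at every scale where $\eta$ is small, near $x^*$ or far from it.

**Proposition 3.4.** *If $\eta(r_k)\le(1-\sigma)/(4\kappa^{3/2})$, then $\lambda_k=1$ and $r_{k+1}\le\kappa\eta(r_k)r_k$.*

*Proof.* We drop the index $k$ and put $z=x-x^*$, $\eta=\eta(r)$ and $w=g-Vz$. Then $\|w\|\le L\eta r$ and $z+d=-V^{-1}w$. Thus $\|z+d\|\le\kappa\eta r$. Moreover

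$$f''_D(x;d)=g^TV^{-1}g=g^Tz+z^Tw+w^TV^{-1}w\le g^Tz+Lr^2(\eta+\kappa\eta^2).$$

From (2.3) and (2.5),

$$f(x+d)-f(x)\le\frac L2\kappa^2\eta^2r^2-\frac12g^Tz+\frac L2\eta r^2.$$

Since $g^Tz\ge\mu r^2$, we obtain

$$f(x+d)-f(x)+\frac\sigma2f''_D(x;d)\le\frac{Lr^2}2\Big[2\kappa^2\eta^2+2\eta-\frac{1-\sigma}\kappa\Big]\le0.\qquad\square$$

**Remark.** The analysis uses the direction only through (3.2). So our upper bounds also hold for the usual semi-smooth Newton method, with arbitrary $V_k\in\partial^2f(x_k)$ and Armijo constant $\sigma/2$.

## 4. Convergence

We first give bounds that hold for every $f$ satisfying (1.2), and then examine their sharpness.

**Theorem 4.1.** *The sequence generated by Algorithm 3.2 converges to $x^*$, and*

$$r_{k+1}\le K\eta(r_k)r_k\quad\text{whenever } r_k>0. \tag{4.1}$$

*In particular, the convergence is Q-superlinear under (2.4). If $\Lambda=\int_0^{e\bar r}\eta(r)\,dr/r$ is finite, then*

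$$\sum_{k=0}^\infty\frac{r_{k+1}}{r_k}\le2Kp\Lambda,\qquad r_k\le\Big(\frac{2Kp\Lambda}k\Big)^kr_0,\quad\forall k\ge1. \tag{4.2}$$

*Proof.* Convergence follows from (3.6). If the hypothesis of Proposition 3.4 holds, it gives (4.1). If not, then $r_{k+1}\le\sqrt\kappa\,r_k\le K\eta(r_k)r_k$. Lemma 2.2 now gives Q-superlinear convergence under (2.4).

Since $\eta(s)\ge r\eta(r)/s$ for $s\ge r$, we have

$$\eta(r)\le2\int_r^{er}\eta(s)\frac{ds}s.$$

By Proposition 3.3, the intervals $[r_k,er_k]$ with $r_k>0$ lie in $(0,e\bar r]$ and cover no point more than $p$ times. Summing (4.1), divided by $r_k$, gives the first part of (4.2). The second part follows from the inequality of arithmetic and geometric means. □

For sharper bounds we use the variable $u=\log(1/r)$. Let $N(\epsilon)$ be the number of indices $k$ with $r_k>\epsilon$.

**Theorem 4.2.** *Let $h:R\to[0,\infty)$ be Lipschitzian with constant 1, let $B\ge1$, and suppose that*

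$$\eta(e^{-u})\le Be^{-h(u)},\quad\forall u\ge\log(1/\bar r). \tag{4.3}$$

*For $0<\epsilon\le\bar r$ put*

$$b=\log(\sqrt\kappa KB),\qquad J=\int_{\log(1/\bar r)}^{\log(1/\epsilon)}\frac{du}{1+h(u)}.$$

*Let $T$ be the measure of the set of $u\in[\log(1/\bar r),\,1+\log(1/\epsilon)]$ with $h(u)\le2b+2$. Then*

$$N(\epsilon)\le1+3J+pT\le1+p+[3+p(2b+3)]J. \tag{4.4}$$

*Proof.* Consider the indices with $r_k>\epsilon$ and put $u_k=\log(1/r_k)$. Call $k$ fast if $h(u_k)\ge2b+1$, and slow otherwise.

Let $k$ be fast and $l>k$. Then $r_l\le\sqrt\kappa\,r_{k+1}$, so (4.1) and (4.3) give

$$u_l\ge u_k+h(u_k)-b\ge u_k+\tfrac12(1+h(u_k)).$$

Therefore the intervals $[u_k,\,u_k+\frac12(1+h(u_k))]$ of the fast indices have disjoint interiors. All but possibly the last lie in the range of integration of $J$. On such an interval $1+h\le\frac32(1+h(u_k))$, so the integral of $1/(1+h)$ over it is at least $1/3$. Hence there are at most $1+3J$ fast indices.

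If $k$ is slow, then $[u_k,u_k+1]$ lies in the set defining $T$. By Proposition 3.3 these intervals cover no point more than $p$ times. Hence there are at most $pT$ slow indices. Finally, $T\le1+(2b+3)J$. □

The most useful case is that of finitely many critical scales.

**Corollary 4.3.** *Suppose that (4.3) holds with $h(u)=\alpha\,\mathrm{dist}(u,S)$, where $0<\alpha\le1$ and $S\subset R$ is nonempty with at most $m$ points. Put $N_0=1+4pm(b+1)/\alpha$ and $\tau=e^{\alpha/(6m)}$. Then*

$$N(\epsilon)\le N_0+\frac{6m}\alpha\log\Big(1+\frac\alpha{2m}\log\frac{\bar r}\epsilon\Big), \tag{4.5}$$

*and (1.3) holds. These bounds do not depend on the position of $S$.*

*Proof.* Clearly $T\le4m(b+1)/\alpha$. The range of integration of $J$ splits into at most $2m$ intervals on which $h$ is affine with slope $\pm\alpha$. An interval of length $\ell$ contributes at most $\alpha^{-1}\log(1+\alpha\ell)$. Concavity of the logarithm and (4.4) give (4.5).

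For $k\ge N_0$ take $\epsilon=\bar r\exp(1-\tau^{k-N_0})$. Then $N(\epsilon)\le k$, so $r_j\le\epsilon$ for some $j\le k$. Thus $r_k\le\sqrt\kappa\,\epsilon$, which is (1.3). □

We turn to lower bounds. A *local method* chooses query points successively, possibly at random, and at each of them receives the germ of $f$. The germ determines $f$, $\nabla f$, $\partial^2f$ and $f''_D$ at that point. The proof below uses nested perturbations, a classical device in oracle complexity [15].

**Theorem 4.4.** *Let $n\ge1$, $\mu=1/2$ and $L=3/2$.*

(i) *Let $h$ be as in Theorem 4.2 and $0<\epsilon<1$. Suppose that a local method makes $N\ge1$ queries, where*

$$4N\le\frac1{27}\int_0^{\log(1/\epsilon)}\frac{du}{1+h(u)}-\log(1+h(0))-1.$$

*Then there is $f$ satisfying (1.2), $\|x^*\|\le1$ and $\eta(e^{-u})\le e^{-h(u)}$ for all $u$, such that with probability at least $1/2$ no query is within distance $\epsilon$ of $x^*$.*

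(ii) *For every deterministic local method and every $k\ge1$ there is a function*

$$f(x)=\frac12\|x\|^2+\frac12\sum_{i=1}^{6k}w_i(a^Tx-\beta_i)_+^2,\qquad\|a\|=1,\quad\sum_i|w_i|\le1,$$

*satisfying (1.2) and $\|x^*\|\le1$, such that the first $k$ queries are farther than $(e^{-7}/k)^k$ from $x^*$.*

*Proof.* It suffices to treat $n=1$. Adding half the squares of further coordinates changes neither $\eta$ nor the information received.

Let $\psi$ be the odd $C^1$ function whose derivative on $[0,\infty)$ is piecewise linear, takes the values $1,1,-\frac52,0$ at the nodes $0,\frac12,\frac34,1$, and vanishes beyond 1. Then $\psi(t)=t$ for $|t|\le\frac12$ and $\psi(t)=0$ for $|t|\ge1$. Also $|\psi'|\le\frac52$ and $|\psi''|\le14$, and $\psi''$ has six jumps of total absolute size 96.

Fix $l\ge1$ and signs $\xi_0,\dots,\xi_{l-1}\in\{-1,1\}$. Starting from $u_0=z_0=0$, define

$$u_{j+1}=u_j+h(u_j)+7,\qquad t_j=e^{-u_j},\qquad z_{j+1}=z_j+2\xi_jt_{j+1},$$

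$$f(x)=\frac{x^2}2-2\sum_{j=0}^{l-1}\xi_jt_jt_{j+1}\,\psi\Big(\frac{x-z_j}{t_j}\Big).$$

Let $I_j=[z_j-t_j,z_j+t_j]$, let $I_j'$ be its open middle half, and put $I'_{-1}=R$. Then $I_{j+1}\subset I'_j$, and the two choices of $\xi_j$ give disjoint intervals $I_{j+1}$. Outside $I_j$ the function depends only on $\xi_0,\dots,\xi_{j-1}$.

On $I'_{l-1}$ we have $f'(x)=x-z_l$. For $0\le j<l$, on the open set $I'_{j-1}\setminus I_{j+1}$,

$$f'(x)=x-z_j-2\xi_jt_{j+1}\psi'\Big(\frac{x-z_j}{t_j}\Big).$$

Hence $|f''-1|\le28e^{-7}$ almost everywhere. So (1.2) holds, and $x^*=z_l\in I_0$.

The quantity $f'(x)-V(x-x^*)$, $V\in\partial^2f(x)$, vanishes on $I'_{l-1}$. Let $x\in I'_{j-1}\setminus I'_j$ with $j<l$. We have $|x^*-z_j|\le3t_{j+1}$, and $V=1$ outside $I_j$. Therefore

$$|x-x^*|\ge t_j/4,\qquad|f'(x)-V(x-x^*)|\le(3+5+56)\,t_{j+1}.$$

The function $re^{-h(\log(1/r))}$ is nondecreasing. For $r\ge t_j/4$ it is at least $t_je^{-h(u_j)}/16=e^7t_{j+1}/16>64t_{j+1}$. This proves $\eta(e^{-u})\le e^{-h(u)}$.

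For (ii), take $l=k$ and $h\equiv\log k$. Then $f$ has the stated form with $\sum|w_i|=192e^{-7}<1$. When query number $j+1$ is made, choose $\xi_j$ so that this query lies outside $I_{j+1}$. Later choices do not alter the answer. All $k$ queries then lie outside $I_k$, and $t_k=(e^{-7}/k)^k$.

For (i), let $l$ be the largest index with $t_l\ge\epsilon$. Put $H=8+h$ and $H_j=H(u_j)$. Then $u_{j+1}-u_j=H_j-1$ and $H_{j+1}\le2H_j$. For $u=u_{j+1}-v\in[u_j,u_{j+1}]$, the Lipschitz condition gives

$$H(u)\ge\max\{v,\,H_{j+1}-v\}\ge(v+H_{j+1})/3.$$

So the integral of $1/H$ over this interval is at most $3\log(3H_j/H_{j+1})$. Summing over $0\le j\le l$ and using $H\le8(1+h)$, we get

$$\int_0^{\log(1/\epsilon)}\frac{du}{1+h(u)}\le24\,[(l+1)\log3+\log(1+h(0))].$$

Since $24\log3<27$, it follows that $l\ge4N$.

Now choose the signs independently and uniformly, and disclose them in order. If $j<l$ signs are known and the current query lies in $I_j$, disclose $\xi_j$ and repeat. The disclosed signs determine the answer to the query. Each disclosure ends this procedure with conditional probability at least $1/2$. So $N$ queries disclose at most $2N$ signs in expectation.

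A query within distance $\epsilon$ of $x^*$ lies in $I_l$ and forces all $l$ signs to be disclosed. This has probability at most $2N/l\le1/2$. Averaging over the signs gives the required $f$. □

## 5. Uniform Convergence Rates

We now bound $\eta$ by quantities that depend only on the form of $f$. The first result is a uniform counterpart of the pointwise theorem in [3].

**Theorem 5.1.** *Let $\mathcal F$ be a definable family of functions on $R^n$.*

(i) *There is $C_{\mathcal F}$ such that $\int_0^\infty\eta(r)\,dr/r\le C_{\mathcal F}$ for all $\mu,L$ and all LC¹ functions $f\in\mathcal F$ satisfying (1.2).*

(ii) *If the structure is polynomially bounded, there are $m$, $\alpha\in(0,1]$ and $B\ge1$, depending only on $\mathcal F$, with the following property. For each such $f$ there is a nonempty set $S$ of at most $m$ points with*

$$\eta(e^{-u})\le Be^{-\alpha\,\mathrm{dist}(u,S)},\quad\forall u\in R. \tag{5.1}$$

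*Proof.* Consider all maps

$$G(y)=[\nabla f(x+y)-\nabla f(x)]/L,$$

where $x\in R^n$, $L>0$, and $f\in\mathcal F$ has an $L$-Lipschitzian gradient. They form a definable family of 1-Lipschitzian maps with $G(0)=0$. Define

$$\zeta_G(r)=\sup\{\|G(y)-G'(y)y\|/r:\ \|y\|=r,\ G\text{ is F-differentiable at }y\},$$

with $\sup\emptyset=0$. This is a definable family of functions with values in $[0,2]$.

By (O1), whenever $\zeta_G(r)>0$ we can select a point $y(r)$ at which at least half of the supremum is attained, definably in $r$ and the parameters of $G$. Put

$$v(r)=y(r)/r,\qquad w(r)=G(y(r))/r.$$

The $2n$ coordinates of $v$ and $w$ lie in $[-1,1]$. By (O2), apart from finitely many points, their domain consists of at most $m_0$ open intervals on which they are $C^1$ and monotone. Here $m_0$ does not depend on $G$.

On these intervals we differentiate $rw=G(rv)$ and obtain

$$w-G'(y)v=r\,[G'(y)v'-w'].$$

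Hence $\zeta_G(r)\le2r(\|v'\|+\|w'\|)$. Each coordinate has variation at most 2 on each interval, so

$$\int_0^\infty\zeta_G(r)\frac{dr}r\le C_0:=8nm_0. \tag{5.2}$$

By (O2) again, there is $m\ge1$ independent of $G$ such that at most $m$ break points divide $(0,\infty)$ into intervals on which $\zeta_G$ is monotone. We may assume there is at least one break point.

Now let $f$ satisfy (1.2), and let $G$ correspond to $x=x^*$. Then

$$r\eta(r)=\sup\{\|G(y)-Vy\|:\ \|y\|\le r,\ V\in\partial G(y)\}.$$

By the definition of $\partial G$,

$$r\eta(r)\le\sup_{0<s\le r'}s\,\zeta_G(s),\quad\forall r'>r. \tag{5.3}$$

(i) For each integer $j$ let $\gamma_j$ be the supremum of $\zeta_G$ on $[e^j,e^{j+1}]$. If $[e^{j-1},e^{j+2}]$ contains no break point, monotonicity shows that $\gamma_j$ is at most the integral of $\zeta_G(r)/r$ over this larger interval. There are at most $4m$ other indices. Thus $\sum_j\gamma_j\le3C_0+8m$.

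By (5.3), $r\eta(r)\le\sum_{j:\,e^j\le2r}e^{j+1}\gamma_j$. Dividing by $r^2$ and integrating, we get

$$\int_0^\infty\eta(r)\frac{dr}r\le2e\sum_j\gamma_j\le2e(3C_0+8m).$$

(ii) For $t>1$ let $\omega(t)$ be the supremum of $\zeta_G(r)$ over all $G$ in the family and all $r$ such that $\zeta_G$ is monotone on $[r/t,rt]$. This is a single definable function.

For such $G$ and $r$, we have $\zeta_G\ge\zeta_G(r)$ on $[r/t,r]$ or on $[r,rt]$. So (5.2) gives $\omega(t)\le C_0/\log t$, and $\omega(t)\to0$. By (O3) and $\omega\le2$, there are $\alpha\in(0,1]$ and $B\ge2$ such that $\omega(t)\le Bt^{-\alpha}$ for all $t>1$.

Let $S$ consist of the numbers $\log(1/s)$, where $s$ is a break point of $\zeta_G$. Then

$$\zeta_G(e^{-u})\le Be^{-\alpha\,\mathrm{dist}(u,S)}.$$

Since $\alpha\le1$, the function $re^{-\alpha\,\mathrm{dist}(\log(1/r),S)}$ is continuous and nondecreasing. Letting $r'\downarrow r$ in (5.3) gives (5.1). □

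We can now prove the main result.

**Theorem 5.2.** *Let $\mathcal F$ be a definable family. There is $C$, depending only on $\mathcal F$, $\rho$ and $\sigma$, such that for every LC¹ function $f\in\mathcal F$ satisfying (1.2) and every $x_0$, Algorithm 3.2 satisfies*

$$\sum_{k=0}^\infty\frac{r_{k+1}}{r_k}\le C\kappa^4\log(2\kappa),\qquad r_k\le\Big(\frac{C\kappa^4\log(2\kappa)}k\Big)^kr_0,\quad\forall k\ge1. \tag{5.4}$$

*If the structure is polynomially bounded, then also*

$$N(\epsilon)\le C\kappa^2\log^2(2\kappa)+C\log\Big(1+\log\frac{\bar r}\epsilon\Big),\quad0<\epsilon\le\bar r, \tag{5.5}$$

*and (1.3) holds with $N_0\le C\kappa^2\log^2(2\kappa)$ and with $\tau>1$ depending only on $\mathcal F$.*

*In particular, all these conclusions hold when $\mathcal F$ is the class of all functions on $R^n$ whose graph is described by sign conditions on at most $\nu$ polynomials of degree at most $D$. The constants then depend only on $n,\nu,D,\rho,\sigma$.*

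*Proof.* By (3.5), $K=O(\kappa^2)$ and $p=O(\kappa^2\log(2\kappa))$. So (5.4) follows from Theorems 4.1 and 5.1(i). Theorem 5.1(ii) allows us to apply Corollary 4.3 with $b=O(\log(2\kappa))$, which gives (5.5) and (1.3).

For the last assertion, take as parameters the coefficients of the polynomials and the choice among the finitely many Boolean combinations of sign conditions. The parameters that describe the graph of a function on $R^n$ form a semialgebraic set. Hence the class is one semialgebraic family. □

**Remarks.**

1. Polynomial boundedness cannot be omitted from (5.5). For $0<\delta\le1$ define $f_\delta$ by $f_\delta(0)=0$ and
$$f_\delta'(x)=x\min\{1,\max\{e^{-1},|x|^\delta\}\}.$$
By (O3) this family is definable in every structure that is not polynomially bounded. It satisfies (1.2) with $\mu=1/e$ and $L=2$. If $e^{-1/\delta}<x_j<1$, the Newton point is $\delta x_j/(1+\delta)$, so $\delta x_j/2\le x_{j+1}<x_j$. For large $k$, the choice $x_0=1/2$, $\delta=k^{-2}$ gives $r_k\ge(2k^2)^{-k}r_0$.

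2. We have not computed the constants in Theorem 5.1. The next results give explicit constants for common classes, and they do not require definability.

We first consider two kinds of piecewise smooth functions.

(A) $f(x)=\phi(x)+\frac12\sum_{i=1}^mw_i(a_i^Tx-\beta_i)_+^2$, where $\|a_i\|=1$, $w_i\in R$, and $\nabla^2\phi$ is $M$-Lipschitzian. We put $W=\sum_i|w_i|$.

(B) $\nabla f(x)\in\{G_1(x),\dots,G_m(x)\}$ for all $x$, where each $G_i:R^n\to R^n$ has an $M$-Lipschitzian Jacobian. We put $W=2mL$.

In (A), $m$ counts hyperplanes, and the number of pieces may be exponential in $m$.

**Theorem 5.3.** *Let $f$ satisfy (1.2) and either (A) or (B). Then*

$$r_k\le\Big(\frac{Kp\,(2W+eM\bar r)}{Lk}\Big)^kr_0,\quad\forall k\ge1. \tag{5.6}$$

*Moreover, $r_{k+1}\le(KM/L)\,r_k^2$ for all $k$, with at most*

$$N_1=m\big[1+p+p\log^+(2\sqrt\kappa KW/L)\big]$$

*exceptions. If $M=0$, the algorithm reaches $x^*$ in at most $N_1+1$ iterations.*

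*Proof.* We first show that there are $s_i\ge0$ and $W_i\ge0$, with $\sum_iW_i=W$, such that

$$Lr\eta(r)\le\frac M2r^2+\sum_{i:\,s_i\le r}W_is_i. \tag{5.7}$$

Let $\|x-x^*\|\le r$.

In case (A), put $y_i=a_i^Tx-\beta_i$, $y_i^*=a_i^Tx^*-\beta_i$, $s_i=|y_i^*|$ and $W_i=|w_i|$. The function $\phi$ contributes at most $Mr^2/2$ to $\|\nabla f(x)-\nabla f(x^*)-V(x-x^*)\|$. By the chain rule, the $i$-th term contributes at most

$$W_i\,|(y_i)_+-(y_i^*)_+-\vartheta(y_i-y_i^*)|=W_i\,|\vartheta y_i^*-(y_i^*)_+|,$$

where $\vartheta\in[0,1]$ is a subgradient of $t\mapsto t_+$ at $y_i$. This is at most $W_is_i$. It vanishes if $s_i>r$, since $y_i$ and $y_i^*$ then have the same sign.

In case (B), put $s_i=\|G_i(x^*)\|/(2L)$ and $W_i=2L$. If $Mr>2L$, then (5.7) follows from $\eta\le1$. Let $Mr\le2L$. By [22, Proposition 4.3.1], $\partial^2f(x)$ is the convex hull of matrices $G_i'(x)$ for certain indices $i$ with $G_i(x)=\nabla f(x)$. For such an index, the vector $\nabla f(x)-G_i'(x)(x-x^*)$ has norm at most $Lr$ and differs from $G_i(x^*)$ by at most $Mr^2/2$. Hence $s_i\le r$, and the norm is at most $Mr^2/2+2Ls_i$. This proves (5.7).

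Integration of (5.7) gives $\Lambda\le(W+eM\bar r/2)/L$. So (5.6) follows from (4.2).

Let $k$ be an exceptional index. By (4.1), the sum in (5.7) at $r=r_k$ exceeds $Mr_k^2/2$. Assign to $k$ the largest $s_i\le r_k$, and call it $s$. Then $s>0$ and $r_{k+1}\le2KWs/L$. Every later index $l$ assigned to the same $s$ satisfies

$$s\le r_l\le2\sqrt\kappa KWs/L.$$

By Proposition 3.3, there are at most $p+p\log^+(2\sqrt\kappa KW/L)$ such indices. Since $s$ takes at most $m$ values, there are at most $N_1$ exceptions. If $M=0$, any other index has $r_{k+1}=0$. □

**Remarks.**

1. By Theorem 4.4(ii), no deterministic local method improves the form $(C/k)^k$ of (5.6) on class (A), or the linear dependence on $m$ of the termination bound.

2. Consider the support vector objective $\frac\mu2\|x\|^2+\frac1{2m}\sum_{i=1}^m(1-c_i^Tx)_+^2$ with $\|c_i\|\le1$, for which finite Newton methods were studied in [12]. Here $M=0$, $W\le1$ and $L=1+\mu$. Thus (5.6) is a superlinear rate independent of the dimension, the sample size and the data.

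Next let $\Pi$ be the projection of the symmetric $m\times m$ matrices onto the positive semidefinite cone, in the Frobenius norm. Its strong semi-smoothness was proved by Sun and Sun [23]. Like them, we work with $|Y|=(Y^2)^{1/2}$. The estimate we need must hold at all distances.

**Lemma 5.4.** *Let $Y,Z$ be symmetric, let $\chi_i$ be the eigenvalues of $Z$, and let $\|Y-Z\|\le t$. For every $U\in\partial\Pi(Y)$,*

$$\|\Pi(Y)-\Pi(Z)-U(Y-Z)\|\le6\sum_{\chi_i\ne0}\min\{|\chi_i|,\ t^2/|\chi_i|\}. \tag{5.8}$$

*Proof.* The map $\Pi(Y)=(Y+|Y|)/2$ is differentiable exactly at the nonsingular matrices. By continuity and convexity, it suffices to treat nonsingular $Y$ and $U=\Pi'(Y)$. We may take $Y=\mathrm{diag}(y_1,\dots,y_m)$.

Let $X$ be the derivative of $|\cdot|$ at $Y$ in the direction $Z$. Differentiating $|Y|^2=Y^2$ gives

$$|Y|X+X|Y|=YZ+ZY,\qquad X_{jl}=\frac{y_j+y_l}{|y_j|+|y_l|}Z_{jl}.$$

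The derivative in the direction $Y$ is $|Y|$. So the left side of (5.8) is $\|F\|/2$, where $F=X-|Z|$. We have

$$|Y|F+F|Y|=(|Y|-|Z|)^2-(Y-Z)^2.$$

The map $|\cdot|=2\Pi-I$ is nonexpansive, so the right side has norm at most $2t^2$.

Fix $\gamma>0$, and let $Q$ be the projector onto the coordinates with $|y_j|<\gamma/2$. The last identity gives $\|F-QFQ\|\le4t^2/\gamma$. With orthonormal eigenvectors $v_i$ of $Z$,

$$\|QFQ\|\le\|QZQ\|+\|Q|Z|Q\|\le2\sum_i|\chi_i|\,\|Qv_i\|^2.$$

If $|\chi_i|\ge\gamma$, then $(Y-\chi_iI)v_i=(Y-Z)v_i$ implies $\|Qv_i\|\le2\|(Y-Z)v_i\|/|\chi_i|$. These indices contribute at most $8t^2/\gamma$ to the last bound. Therefore

$$\frac12\|F\|\le\frac{6t^2}\gamma+\sum_{|\chi_i|<\gamma}|\chi_i|.$$

Take for $\gamma$ the least $|\chi_i|$ exceeding $t$, or let $\gamma\to\infty$ if there is none. □

**Theorem 5.5.** *Let $f(x)=\phi(x)+\frac12\|\Pi(\mathcal Ax-Z_0)\|^2$ satisfy (1.2), where $\mathcal A\ne0$ is a linear map into the symmetric $m\times m$ matrices, $Z_0$ is symmetric, and $\nabla^2\phi$ is $M$-Lipschitzian. Put*

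$$B=1+(M\bar r+6m\|\mathcal A\|^2)/L,\qquad b=\log(\sqrt\kappa KB).$$

*Then for $0<\epsilon\le\bar r$,*

$$N(\epsilon)\le1+(m+1)\Big[4p(b+1)+6\log\Big(1+\frac{\log(\bar r/\epsilon)}{2(m+1)}\Big)\Big]. \tag{5.9}$$

*Proof.* Let $s_i=|\chi_i|/\|\mathcal A\|$, where $\chi_i$ runs over the nonzero eigenvalues of $\mathcal Ax^*-Z_0$. We have $\nabla f(x)=\nabla\phi(x)+\mathcal A^*\Pi(\mathcal Ax-Z_0)$. The chain rule and Lemma 5.4, with $t=\|\mathcal A\|r$, give

$$\eta(r)\le\frac{M\bar r}{2L}\cdot\frac r{\bar r}+\frac{6\|\mathcal A\|^2}L\sum_i\min\Big\{\frac{s_i}r,\frac r{s_i}\Big\}.$$

So (4.3) holds with $h(u)=\mathrm{dist}(u,S)$, where $S$ consists of $\log(1/\bar r)$ and the numbers $\log(1/s_i)$. Corollary 4.3 with $\alpha=1$ and at most $m+1$ points gives (5.9). □

## 6. A Trust Region Algorithm and Its Convergence

The second method of [24] minimizes $\Phi_k$ over a ball. We consider a variant in which the radius is reset at each new iterate, so that the full step is always tried first. This saves a factor $\kappa$ in the constant $p$. Our result concerns this variant and not the radius update of [24].

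**Algorithm 6.1.** (Dini Trust Region Algorithm with Reset)

Step 0. Choose $x_0\in R^n$ and $\sigma\in(0,1)$. Put $k=0$.

Step 1. Stop if $g_k=0$. Otherwise put $\Delta=\infty$.

Step 2. Compute a minimizer $d$ of $\Phi_k$ subject to $\|d\|\le\Delta$.

Step 3. If $f(x_k+d)-f(x_k)>\sigma\Phi_k(d)$, put $\Delta=\|d\|/2$ and return to Step 2.

Step 4. Put $x_{k+1}=x_k+d$, increase $k$ by one and return to Step 1.

**Lemma 6.2.** *Under (1.2), each iteration solves at most $2+\log_2(\kappa/(1-\sigma))$ subproblems, and (3.6) holds with $\theta=\sigma(1-\sigma)/(2\kappa)$.*

*Proof.* Comparison with the step of length $\min\{\Delta,\|g_k\|/L\}$ along $-g_k$ gives the Cauchy estimate

$$-\Phi_k(d)\ge\frac12\|g_k\|\min\{\Delta,\ \|g_k\|/L\}. \tag{6.1}$$

If $\|d\|\le(1-\sigma)\|g_k\|/L$, then

$$f(x_k+d)-f(x_k)-\Phi_k(d)\le\frac L2\|d\|^2\le\frac{1-\sigma}2\|g_k\|\,\|d\|\le-(1-\sigma)\Phi_k(d),$$

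so $d$ is accepted. By Lemma 3.1 the first trial step has length at most $\|g_k\|/\mu$, and each rejection at least halves the length. This bounds the number of trials.

It also shows that the final radius is at least $(1-\sigma)\|g_k\|/(2L)$. By (6.1), the accepted step decreases $f$ by at least $\sigma(1-\sigma)\|g_k\|^2/(4L)$. Now (2.3) gives (3.6). □

**Theorem 6.3.** *Under their respective hypotheses, Theorems 4.1, 4.2, 5.2, 5.3, 5.5 and Corollary 4.3 hold for Algorithm 6.1, with $\theta=\sigma(1-\sigma)/(2\kappa)$ in (3.5). In particular, if $f$ satisfies (1.2) and its graph is described by at most $\nu$ polynomials of degree at most $D$, then*

$$N(\epsilon)\le C\kappa\log^2(2\kappa)+C\log\Big(1+\log\frac{\bar r}\epsilon\Big),\quad0<\epsilon\le\bar r,$$

*where $C$ depends only on $n,\nu,D,\sigma$.*

*Proof.* The consequences of (3.6) stated in Proposition 3.3 hold by Lemma 6.2. For the first trial step, (3.2) gives $\Phi_k(d)=-\frac12f''_D(x_k;d)$. Its acceptance test is therefore (3.4) with $\lambda=1$, and Proposition 3.4 applies to it. The proofs of the listed results use no other property of the algorithm. Finally, we now have $p=O(\kappa\log(2\kappa))$. □
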